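# A short proof of strong consistency with estimating equations for time-evolving clustered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Dumitrescu and Schiopu-Kratina on the existence of strongly consistent roots of martingale estimating equations. The estimator is obtained by minimizing the norm of the estimating function plus a multiple of the distance to the true parameter. One comparison of values gives consistency, and one directional derivative shows that the minimizer is a root. No fixed point theorem or mean value theorem is needed. We also give short proofs of the accompanying results on asymptotic normality and optimality, and correct one assertion about covariates recorded with error.

## 1. Introduction

When several correlated time series are regressed on their own past, the covariates are random and the residuals form a martingale difference sequence. Strong consistency for scalar responses was studied by Lai and Wei [12] in linear models and by Chen, Hu and Ying [3] in generalized linear models. Clustered responses with fixed covariates were treated in [14] and [2]. Dumitrescu and Schiopu-Kratina [4, 5] allowed both clusters and random covariates. Our main purpose is to simplify the proof of their existence and strong consistency theorem, [5, Theorem 4.3].

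An estimating function need not be a gradient, so the existence of a root is usually obtained from a theorem on mappings. The proof in [5] checks a sign condition on small spheres and applies Brouwer's theorem. This method goes back to [1] and remains in use, for example in [13]. The arguments in [3, 14] rest on a lemma about the image of a ball under a smooth injection, and those in [10] on the contraction principle. Each route begins by estimating increments of the estimating function across a ball.

We reverse the order of the argument. We first define an estimator that is consistent by construction, and then examine the derivative at that one point. The idea comes from variational analysis. Ekeland [6, Theorem 2] proves an inverse function theorem by applying his variational principle to the norm of the residual. Hiriart-Urruty [9] observed that, in finite dimensions, this principle follows from minimizing a penalized function. We invoke neither result. Apart from calculus, our proof uses only the convergence of $L^2$-bounded martingales and Kronecker's lemma.

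Section 2 fixes the notation, and Section 3 contains the main proof. Section 4 treats asymptotic normality [5, Theorem 5.5], where we only shorten the original route. Section 5 treats optimality [5, Theorem 6.1], where one Cesàro average replaces several pages of eigenvalue and determinant comparisons. The part of that theorem concerning perturbed covariates is false as stated, so we give a counterexample and prove it under an additional condition.

## 2. Model assumptions

Let $\mathcal T\subset\mathbb R^p$ be open and let $\{\mathcal F_i\}_{i\ge0}$ be a filtration. The response $y_i$ is $\mathcal F_i$-measurable and has length $m_i\le m$. The matrix $X_i$, with rows $x_{ij}^T$, is predictable, that is, $\mathcal F_{i-1}$-measurable. Under $P_\beta$, for $\beta\in\mathcal T$,
$$E_\beta(y_{ij}\mid\mathcal F_{i-1})=\mu(x_{ij}^T\beta),\qquad \operatorname{Var}_\beta(y_{ij}\mid\mathcal F_{i-1})=\mu'(x_{ij}^T\beta)>0 .$$
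Collect the means in a vector $\mu_i(\beta)$ and the variances in a diagonal matrix $A_i(\beta)$, and put
$$Y_i(\beta)=A_i(\beta)^{1/2}X_i,\qquad e_i(\beta)=A_i(\beta)^{-1/2}[y_i-\mu_i(\beta)].$$
The conditional correlation matrix $\bar R_i(\beta)=E_\beta[e_i(\beta)e_i(\beta)^T\mid\mathcal F_{i-1}]$ has trace $m_i$, so its eigenvalues are at most $m$. Replacing it by a predictable, symmetric, positive definite working matrix $R_i(\beta)$ gives the estimating function
$$g_n(\beta)=\sum_{i=1}^nY_i(\beta)^TR_i(\beta)^{-1}e_i(\beta).\tag{1}$$
As in [5], estimating functions are square integrable and continuously differentiable in $\beta$.

The true parameter is $\beta_0$, and it is omitted as an argument. We write $\|\cdot\|$ for the Euclidean and spectral norms, $|||A|||=\sup_{\|\lambda\|=1}|\lambda^TA\lambda|$, and $B_r$ for the closed ball of radius $r$ about $\beta_0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

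## 3. Existence and strong consistency

The form (1) plays no role in this section. Let $g_n(\beta)=\sum_{i\le n}u_i(\beta)$, where $u_i(\beta)$ is $\mathcal F_i$-measurable and the vectors $u_i=u_i(\beta_0)\in\mathbb R^p$ are square integrable martingale differences. Put
$$V_n=\sum_{i=1}^nE(u_iu_i^T\mid\mathcal F_{i-1}),\qquad \mathcal D_n(\beta)=-\frac{\partial g_n(\beta)}{\partial\beta^T}.$$
We need one classical fact (compare [7, Theorem 2.18]), which we prove for completeness.

**Lemma 3.1.** *If $\lambda_{\max}(V_n)\to\infty$ a.s., then $g_n/[\lambda_{\max}(V_n)]^{1/2+\delta}\to0$ a.s. for every $\delta>0$.*

**Proof.** Let $t_0=1$ and $t_i=1+\operatorname{tr}V_i$. This sequence is predictable, and $t_i-t_{i-1}=E(\|u_i\|^2\mid\mathcal F_{i-1})$. Hence
$$\sum_{i\ge1}E\frac{\|u_i\|^2}{t_i^{1+2\delta}}=E\sum_{i\ge1}\frac{t_i-t_{i-1}}{t_i^{1+2\delta}}\le\int_1^\infty\frac{dt}{t^{1+2\delta}}<\infty .$$
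The martingale $\sum_{i\le n}u_i/t_i^{1/2+\delta}$ is therefore bounded in $L^2$ and converges a.s. Kronecker's lemma gives $g_n/t_n^{1/2+\delta}\to0$ a.s. The claim follows because $t_n\le1+p\lambda_{\max}(V_n)$. $\square$

**Theorem 3.2** ([5, Theorem 4.3]). *Let $\delta>0$, $c_0>0$ and $a_n=[\lambda_{\max}(V_n)]^{1/2+\delta}$. Suppose that, almost surely,*

- $(I)$ $\ \lambda_{\min}(V_n)\to\infty$;
- $(S)(i)$ $\ \lim_{r\to0}\limsup_{n}a_n^{-1}\sup_{\beta\in B_r}|||\mathcal D_n(\beta)-\mathcal D_n|||=0$;
- $(S)(ii)$ $\ \liminf_{n}a_n^{-1}\min_{\|\lambda\|=1}\lambda^T\mathcal D_n\lambda\ge c_0$.

*Then there are random vectors $\hat\beta_n\in\mathcal T$ and a random integer $n_0$ such that, almost surely,*

*(a) $g_n(\hat\beta_n)=0$ for all $n\ge n_0$;*

*(b) $\hat\beta_n\to\beta_0$.*

**Proof.** Fix a ball $B_\rho\subset\mathcal T$, and let $\hat\beta_n$ minimize the continuous function
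$$\Psi_n(\beta)=\|g_n(\beta)\|+\tfrac12c_0a_n\|\beta-\beta_0\|$$
over $B_\rho$. Ties are broken lexicographically, which makes $\hat\beta_n$ measurable (Section 6.2). The inequality $\Psi_n(\hat\beta_n)\le\Psi_n(\beta_0)$ gives
$$\tfrac12c_0a_n\|\hat\beta_n-\beta_0\|\le\|g_n\|,\tag{2}$$
so (b) follows from Lemma 3.1.

Now fix an outcome for which (b) and $(S)$ hold. By (b) and $(S)(i)$, we have $|||\mathcal D_n(\hat\beta_n)-\mathcal D_n|||=o(a_n)$. So, for all large $n$, the point $\hat\beta_n$ is interior to $B_\rho$ and, by $(S)(ii)$,
$$\lambda^T\mathcal D_n(\hat\beta_n)\lambda>\tfrac12c_0a_n\quad\text{whenever }\|\lambda\|=1 .$$
Suppose that $g_n(\hat\beta_n)\ne0$ for such an $n$. The gradient of the Euclidean norm at $g_n(\hat\beta_n)$ is the unit vector $\lambda=g_n(\hat\beta_n)/\|g_n(\hat\beta_n)\|$. Apply the chain rule to the first term of $\Psi_n$ and the triangle inequality to the second. As $t\downarrow0$,
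$$\Psi_n(\hat\beta_n+t\lambda)-\Psi_n(\hat\beta_n)\le-t\,\lambda^T\mathcal D_n(\hat\beta_n)\lambda+\tfrac12c_0a_nt+o(t).$$
The right side is negative for small $t$, contradicting minimality. This proves (a). $\square$

**Remark 3.3.** The proof uses $(I)$ only through $\lambda_{\max}(V_n)\to\infty$. It also gives a rate. By (2) and Lemma 3.1 with $\delta-\gamma$ in place of $\delta$,
$$\|\hat\beta_n-\beta_0\|=o\big([\lambda_{\max}(V_n)]^{-\gamma}\big)\quad\text{a.s., for every }\gamma<\delta .$$

**Remark 3.4.** Condition $(S)$ is stated in [5] for every $\delta>0$, whereas one value suffices here. We have made explicit that $(S)(ii)$ is uniform in $\lambda$. This is how it is used in [5], where the index $N'$ preceding formula (8) serves all directions at once. The next example shows that the theorem requires this reading.

**Example 3.5.** Take $\mathcal T=\mathbb R^2$, $v_n=(1,n)^T$, $G_0=0$ and $G_n=2^nv_nv_n^T$ for $n\ge1$. Let $y_i=(G_i-G_{i-1})\beta_0+\varepsilon_i$, with independent $N(0,I)$ errors, and let $u_i(\beta)=y_i-(G_i-G_{i-1})\beta$. Then $V_n=nI$ and $\mathcal D_n(\beta)=G_n$, so $(I)$ and $(S)(i)$ hold. For every $\delta$ and every fixed unit vector $\lambda$,
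$$a_n^{-1}\lambda^T\mathcal D_n\lambda=2^nn^{-1/2-\delta}(\lambda_1+n\lambda_2)^2\to\infty .$$
Yet a root exists only if $\sum_{i\le n}\varepsilon_i$ is parallel to $v_n$, which has probability zero.

## 4. Asymptotic normality

We return to (1). Following [5], we take $V_n$ to be a.s. positive definite, at least from some index $k$ on. Put $M_n=EV_n$ and $H_n=\sum_{i\le n}E(Y_i^TR_i^{-1}Y_i)$, and define
$$\mathcal B_n(r)=\{\beta\in\mathcal T:\|H_n^{1/2}(\beta-\beta_0)\|\le r\},\qquad \Delta_n(r)=\sup_{\beta\in\mathcal B_n(r)}\|H_n^{-1/2}\mathcal D_n(\beta)H_n^{-1/2}-I\| .$$

We use the martingale central limit theorem [7, Corollary 3.1] in its Lyapunov form. Let $Z_{ni}$, $i\le n$, be square integrable martingale differences with respect to $\{\mathcal F_i\}$. Suppose that, in probability, $\sum_iE(Z_{ni}^2\mid\mathcal F_{i-1})\to1$ and $\sum_iE(|Z_{ni}|^{2+\nu}\mid\mathcal F_{i-1})\to0$ for some $\nu>0$. Then $\sum_iZ_{ni}\to N(0,1)$ in law.

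**Theorem 4.1** ([5, Theorems 5.2 and 5.5]). *Let $\hat\beta_n$ be a sequence of estimators, and suppose that*

- $(H')$ $\ \bar R_i\ge cI$ *a.s. for all $i$;*
- $(E')$ $\ cI\le R_i\le CI$ *a.s. for all $i$;*
- $(N_\nu)$ $\ E(\|e_i\|^{2+\nu}\mid\mathcal F_{i-1})\le C$ *a.s. for all $i$, for some $\nu>0$;*
- $(A_1)$ $\ M_n^{-1/2}V_n^{1/2}\to I$ *in probability;*
- $(I_a)$ $\ \gamma_n:=\max_{i\le n}\|M_n^{-1}Y_i^TY_i\|\to0$ *in probability;*
- $(A)$ *for each $\eta>0$ there is an $r$ such that $\Delta_n(r)\to0$ in probability and*
$$\liminf_nP\{g_n(\hat\beta_n)=0,\ \hat\beta_n\in\mathcal B_n(r)\}\ge1-\eta .$$

*Then $M_n^{-1/2}g_n$ and $M_n^{-1/2}H_n(\hat\beta_n-\beta_0)$ both converge in law to $N(0,I)$.*

Condition $(A)$ is implied by $(A_2)$ and $(A_3)$ of [5], which ask that one $r$ serve every $\eta$.

**Proof.** Fix a unit vector $\lambda$ and put $w_{ni}=R_i^{-1}Y_iM_n^{-1/2}\lambda$, so that $\lambda^TM_n^{-1/2}g_n=\sum_iw_{ni}^Te_i$. By $(A_1)$, the sum of the conditional variances satisfies
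$$\sigma_n^2=\sum_iw_{ni}^T\bar R_iw_{ni}=\lambda^TM_n^{-1/2}V_nM_n^{-1/2}\lambda\xrightarrow{P}1 .$$
The matrix $M_n^{-1/2}Y_i^TY_iM_n^{-1/2}$ is similar to $M_n^{-1}Y_i^TY_i$, so its eigenvalues are at most $\gamma_n$. Thus $\|w_{ni}\|^2\le C\gamma_n$ by $(E')$. By $(N_\nu)$ and $(H')$,
$$\sum_iE(|w_{ni}^Te_i|^{2+\nu}\mid\mathcal F_{i-1})\le C\gamma_n^{\nu/2}\sum_i\|w_{ni}\|^2\le C\gamma_n^{\nu/2}\sigma_n^2\xrightarrow{P}0 .$$
The central limit theorem and the Cramér–Wold device give the first assertion.

Conditions $(H')$ and $(E')$ imply $cM_n\le H_n\le CM_n$. The matrix $S=\sum_{i\le k}Y_i^TY_i$ is a.s. invertible because $V_k$ is. Hence $\|M_n^{-1}\|\le k\gamma_n\|S^{-1}\|$ for $n\ge k$, and so $\|H_n^{-1}\|\to0$. For large $n$, the set $\mathcal B_n(r)$ is therefore a full ellipsoid inside $\mathcal T$. On the event in $(A)$, integrating $\mathcal D_n$ along the segment from $\beta_0$ to $\hat\beta_n$ gives
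$$\|M_n^{-1/2}[g_n-H_n(\hat\beta_n-\beta_0)]\|\le\|M_n^{-1/2}H_n^{1/2}\|\,\Delta_n(r)\,r\le Cr\Delta_n(r).$$
Since $\eta$ is arbitrary, the left side tends to zero in probability. $\square$

## 5. Optimal estimating equations

Each statement in this section concerns one arbitrary parameter value, which we take to be $\beta_0$. Let $\mathcal H_n$ be the class of estimating functions $q_n(\beta)=\sum_{i\le n}C_i(\beta)^Te_i(\beta)$ with predictable coefficients and summands having integrable derivatives (see [2, 4]). Terms in which a predictable factor multiplies a residual have mean zero, so
$$H(q_n):=-E\frac{\partial q_n}{\partial\beta^T}=\sum_{i\le n}E(C_i^TY_i),\qquad M(q_n):=\operatorname{Cov}q_n=\sum_{i\le n}E(C_i^T\bar R_iC_i).$$
When $M(q_n)$ is invertible, the information in $q_n$ is $\mathcal E(q_n)=H(q_n)^TM(q_n)^{-1}H(q_n)$.

The quasi-score $s_n$ has coefficients $\bar R_i^{-1}Y_i$ and information $\bar M_n=\sum_{i\le n}E(Y_i^T\bar R_i^{-1}Y_i)$. It is optimal in the sense of [8]. Indeed, $E(q_ns_n^T)=H(q_n)$, and hence
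$$\bar M_n-\mathcal E(q_n)=\operatorname{Cov}\big[s_n-H(q_n)^TM(q_n)^{-1}q_n\big]\ge0 .$$

Write $S_n\simeq\bar M_n$ if $\bar M_n^{-1/2}S_n\bar M_n^{-1/2}\to I$. To show that $\{q_n\}$ is asymptotically optimal, it suffices to prove
$$H(q_n)\simeq\bar M_n\quad\text{and}\quad M(q_n)\simeq\bar M_n.\tag{3}$$
For then $\mathcal E(q_n)\simeq\bar M_n$, so $\mathcal E(q_n)\ge(1-o(1))\mathcal E(q_n')$ uniformly over $q_n'\in\mathcal H_n$. Taking determinants in (3) gives the criterion checked in [5].

Suppose now that $X_i$ is recorded as $X_i+\delta_i$, with uniformly bounded predictable errors $\delta_i$. Let $\tilde A_i$, $\tilde Y_i$ and $\tilde R_i$ be computed from the recorded covariates, and put $Q_i=\tilde A_i^{-1/2}A_i^{1/2}$. The perturbed estimating function of [5] is
$$\tilde g_n=\sum_{i\le n}\tilde Y_i^T\tilde R_i^{-1}\tilde A_i^{-1/2}(y_i-\mu_i)=\sum_{i\le n}\tilde Y_i^T\tilde R_i^{-1}Q_ie_i .$$

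**Theorem 5.1** (compare [5, Theorem 6.1]). *Suppose that $(H')$ holds, and that*

- $(R)$ $\ R_i\ge cI$ *a.s. for all $i$;*
- $(O_1)$ $\ \|R_i-\bar R_i\|\to0$ *in probability;*
- $(O_2)$ $\ \|\tilde R_i^{-1}-R_i^{-1}\|\le2^{-i}$ *and* $\|\tilde Y_i-Y_i\|\le2^{-i}$;
- $(O_3)$ $\ \{\|\tilde Y_i\|^2\}$ *is uniformly integrable;*
- $(O_4)$ $\ \inf_iE\lambda_{\min}(\tilde Y_i^T\tilde Y_i)>0$.

*Then the following hold.*

*(a) The sequence $\{g_n\}$ in (1) satisfies (3), and so is asymptotically optimal.*

*(b) For each of the choices $W_i=\bar R_i^{-1}$, $\tilde R_i^{-1}$ and $\tilde R_i^{-1}\bar R_i\tilde R_i^{-1}$, we have $\sum_{i\le n}E(\tilde Y_i^TW_i\tilde Y_i)\simeq\bar M_n$. In particular, the ratios of the determinants of these three sums tend to $1$.*

*(c) If moreover $\|Q_i\|\le C$ a.s. and $\|Q_i-I\|\to0$ in probability, then $\{\tilde g_n\}$ satisfies (3), and so is asymptotically optimal.*

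The proof is in Section 6.1.

**Remark 5.2.** Condition $(D^*)$ and the invertibility requirement in $(O_4)$ of [5] are not needed. For perturbed covariates, the argument in [5] establishes the determinant limits in (b). Those sums omit $Q_i$, so in general they differ from $H(\tilde g_n)$ and $M(\tilde g_n)$. The extra condition in (c) is automatic for the identity link. It also holds when $\delta_i\to0$ in probability and $\log\mu'$ is Lipschitz, as it is for the exponential and logistic links. It cannot be dropped, even when $\delta_i\to0$.

**Example 5.3.** Take $p=1$, $m_i=2$ and $\mathcal T=(1,2)$. Let $\mu$ be the standard normal distribution function, with density $\varphi$. Let the $y_i$ be independent Gaussian vectors with the means and variances of Section 2 and correlation $1/2$. Set
$$R_i=\tilde R_i=\bar R_i,\qquad X_i=(1,\,4i)^T,\qquad\delta_i=(0,\,1/(4i))^T .$$
For every $\beta\in\mathcal T$, the first entries of $Y_i$ and $\tilde Y_i$ equal $b=\varphi(\beta)^{1/2}$. Their second entries are positive and at most $4ie^{-4i^2}\le2^{-i}$. Thus all the hypotheses of [5, Theorem 6.1] hold.

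However, $Q_i\to\operatorname{diag}(1,\kappa)$ with $\kappa=e^{\beta^2/2}>1$. The coefficients of $\tilde g_n$ therefore tend to $\frac43b\,(1,-\kappa/2)^T$, and
$$\frac{\bar M_n}n\to\frac{4b^2}3,\qquad\frac{H(\tilde g_n)}n\to\frac{4b^2}3,\qquad\frac{M(\tilde g_n)}n\to\frac{4b^2}9\,[3+(\kappa-1)^2].$$
Hence $\mathcal E(\tilde g_n)/\bar M_n\to3/[3+(\kappa-1)^2]<1$, and $\{\tilde g_n\}$ is not asymptotically optimal.

## 6. Appendix

### 6.1. Proof of Theorem 5.1

Call a sequence of random matrices $W_i$ *admissible* if $\|W_i\|\le C$ a.s. and $\|W_i-\bar R_i^{-1}\|\to0$ in probability. For such a sequence and $U_i,U_i'\in\{Y_i,\tilde Y_i\}$, condition $(O_2)$ gives
$$\|U_i^TW_iU_i'-Y_i^T\bar R_i^{-1}Y_i\|\le\|Y_i\|^2\,\|W_i-\bar R_i^{-1}\|+C2^{-i}(1+\|Y_i\|).$$
By $(O_2)$ and $(O_3)$, the family $\{\|Y_i\|^2\}$ is uniformly integrable. The factor multiplying it is bounded, by $(H')$, and tends to zero in probability. So the right side tends to zero in mean, and averaging over $i$ yields
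$$\sum_{i\le n}E(U_i^TW_iU_i')=\bar M_n+o(n).\tag{4}$$

Take $U_i=U_i'=\tilde Y_i$ and $W_i=\bar R_i^{-1}\ge I/m$. By $(O_4)$, the left side of (4) is then at least $cnI$. Hence $\|\bar M_n^{-1}\|=O(1/n)$, and every sum of the form (4) is $\simeq\bar M_n$.

Finally, the identity $R_i^{-1}-\bar R_i^{-1}=R_i^{-1}(\bar R_i-R_i)\bar R_i^{-1}$, together with $(H')$, $(R)$ and $(O_1)$, shows that $R_i^{-1}$ is admissible. By $(O_2)$ so is $\tilde R_i^{-1}$, and under the condition in (c) so is $\tilde R_i^{-1}Q_i$. If $W_i$ is admissible, then so is $W_i\bar R_iW_i^T$. All the matrices in (a), (b) and (c) are therefore of the form (4). $\square$

### 6.2. Measurability of the minimizer in Theorem 3.2

Measurable minimizers are standard (see [11, Lemma 2]), and here is a direct argument. For a nonempty compact set $K\subset B_\rho$, the variable $\min_K\Psi_n$ is $\mathcal F_n$-measurable, being an infimum over a countable dense subset. Let $b_1$ be the least first coordinate of a minimizer of $\Psi_n$. Then $b_1\le s$ exactly when the minimum over $\{\beta\in B_\rho:\beta^{[1]}\le s\}$ equals the minimum over $B_\rho$. So $b_1$ is $\mathcal F_n$-measurable.

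The minimizers of $\Psi_n(\beta)+|\beta^{[1]}-b_1|$ are exactly the minimizers of $\Psi_n$ with first coordinate $b_1$. Repeat the argument with this function and the second coordinate, and continue through all $p$ coordinates. $\square$
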